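# Forgetting the Initial Condition in Stochastic Proximal Point Methods Takes $\log^*$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal point methods are valued because they discount the initial condition exponentially fast at any step size. We determine how fast the initial condition can be forgotten. The sampled losses are convex, their mean is $\mu$-strongly convex, their gradients have variance at most $\sigma^2$, and the starting point is within distance $R$ of the solution. We show that repeating the proximal step on each sample reaches accuracy $O(\sigma/\mu)$ after $\log^*(\mu R/\sigma)$ samples, where $\log^*$ is the iterated logarithm. Our main result is that this is optimal, including the leading constant, even for finite sums with condition number at most $1.1$. The lower bound allows arbitrary momentum and step sizes, and unlimited gradient and proximal computations on the samples drawn. It extends to all randomized algorithms with finite-precision oracles in high dimension. In dimension $d$, the sample complexity of span methods at accuracy $\epsilon$ is $\Theta\big(\sigma^2/(\mu\epsilon)^2+\log^*\min\{\mu R/\sigma,d\}\big)$.

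## 1. Introduction

**Background.** We consider the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[f_\xi(x)], \tag{1}$$

given independent samples $f_{\xi_1},f_{\xi_2},\dots$ of a convex loss. Finite sums are the case where $\xi$ is uniform on a finite set. The objective is $\mu$-strongly convex with minimizer $x^\star$, and the gradient variance is at most $\sigma^2$. We know a point $x_0$ with $\|x_0-x^\star\|\le R$. The natural unit of length is the noise radius $\sigma/\mu$, so we measure the initial error by $r=\mu R/\sigma$.

**Discounting the Initial Condition.** Guarantees for (1) contain a statistical term and a term that discounts $R$. The statistical term is settled: accuracy $\epsilon$ costs $\Theta(\sigma^2/(\mu\epsilon)^2)$ samples. Momentum and proximal updates both target the other term. For stochastic gradient descent (SGD), momentum reduces its dependence on the condition number $\kappa$ to $\sqrt\kappa$ (Ghadimi and Lan, 2013). The stochastic proximal point algorithm (SPPA) discounts $R$ exponentially with no restriction on the step size (Toulis et al., 2021).

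**Proximal Updates with Momentum.** Kim, Toulis and Kyrillidis (2022) combine the two ideas in SPPA with momentum (SPPAM). They give conditions for an exponential discount that do not involve smoothness. Their analysis adds noise to an exact proximal step on $f$. The implemented method takes the step on a sampled loss:

$$x_{t+1}=\operatorname{prox}_{\eta f_{\xi_{t+1}}}\big(x_t+\beta(x_t-x_{t-1})\big). \tag{2}$$

The difference matters. An exact step on $f$ contracts arbitrarily fast as $\eta\to\infty$, whereas a sampled loss can be flat in some directions.

**Our Focus and Contributions.** We ask: *how many samples does it take to forget the initial condition, if proximal steps and momentum may be used in any way?*

- We show that SPPA with sample reuse reaches error $(\lg^{(n)}r+4)\sigma/\mu$ from $n\le\log^*r$ samples, where $\lg^{(n)}$ is the $n$-fold logarithm. It then converges at the optimal statistical rate (Theorem 3). No smoothness constant enters.
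- We prove that $n$ samples leave an error of at least $c_n(\lg^{(n)}r)^{1/4}\sigma/\mu$ for every method whose output stays in the span of the available gradients (Theorem 6). Thus each sample takes one logarithm of the error, and no more. Theorem 7 removes the span restriction for finite-precision algorithms.
- We deduce that the initial condition costs $(1+o(1))\log^*\min\{r,d\}$ samples (Corollary 8). This is a small constant at any realistic scale. It is nevertheless unbounded, even for an almost perfectly conditioned objective.

## 2. Preliminaries

Let $\lg x=\max\{1,\log_2x\}$. We write $\lg^{(n)}$ for its $n$-fold iterate and $\exp^{(n)}$ for the $n$-fold iterate of $x\mapsto2^x$. Let $\log^*x=\min\{n\ge0:\lg^{(n)}x\le1\}$.

*Table 1: Samples used to reach error $O(\sigma/\mu)$, in high dimension.*

| Method | Samples |
|---|---|
| Accelerated SGD (Ghadimi and Lan, 2013) | $O(\sqrt\kappa\log(\kappa r))$ |
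| SPPAM with constant parameters, noisy exact steps (Kim et al., 2022) | $O(\log r)$ |
| SPPA with tuned step sizes (Theorem 2 with $K=1$) | $O(\log\log r)$ |
| **SPPA with sample reuse (Theorem 3)** | $\log^*r$ |
| **Lower bound (Theorems 6 and 7)** | $(1-o(1))\log^*r$ |

**Proximal Point Algorithm.** For convex $g$, let $\operatorname{prox}_{\eta g}(y)=\arg\min_x\{g(x)+\frac1{2\eta}\|x-y\|^2\}$. This map is nonexpansive. If $g$ is $\mu$-strongly convex, it is a $(1+\eta\mu)^{-1}$-contraction (Rockafellar, 1976). We also use the fact that a closed proper convex function is $\alpha$-strongly convex if and only if its conjugate has a $1/\alpha$-Lipschitz gradient.

**Stochastic Proximal Methods.** Asi and Duchi (2019) and Schaipp et al. (2026) study stability with respect to the step size. Asi et al. (2020) and Chadha et al. (2021) study minibatching and acceleration. If *every* loss is strongly convex, one large step removes the dependence on $R$ (Richtárik et al., 2024). We assume strong convexity only of the mean.

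Taking several steps on the same data is known as data echoing (Choi et al., 2019; Agarwal et al., 2020). Foster et al. (2019) separate sample complexity from oracle complexity for finding stationary points, and Liu and Tong (2024) give dimension-free bounds for empirical risk minimization. We know of no earlier $\log^*$ bound, upper or lower, for (1). Such bounds arise for different reasons in private learning (Alon et al., 2019).

**Lower Bound Techniques.** Losses that are flat along a coordinate private to the sample go back to Shalev-Shwartz et al. (2009); see also Feldman (2016). Chains that release one direction at a time, and the use of random rotations to hide them, are standard (Nesterov, 2018; Woodworth and Srebro, 2016; Carmon et al., 2020). Those chains are exhausted by sufficiently many queries. We need losses that leave a subspace invariant under any number of queries, simultaneously for every group of $n$ samples.

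**Intuition of Sample Reuse.** Proximal steps on $f_\xi$ track proximal steps on $f$, and the discrepancy grows like $\sigma$ times the total step size. One step needs size $r/\mu$ to contract by a factor $r$. Many steps of size $1/\mu$ achieve the same contraction with total size $(\log_2r)/\mu$.

## 3. The Quadratic Model Case

Quadratic losses do not reveal the cost of the initial condition.

**Proposition 1.** *Let $f_\xi(x)=\frac12x^\top H_\xi x-b_\xi^\top x$ with $H_\xi$ symmetric and $\mathbb EH_\xi\succeq\mu I$. Suppose that the gradient variance is at most $\sigma^2$ at every point. Then one step of SPPA satisfies*

$$\mathbb E\|x_1-x^\star\|^2\le\frac{R^2+\eta^2\sigma^2}{(1+\eta\mu)^2}.$$

As $\eta\to\infty$, a single sample forgets $x_0$ completely. The reason is that bounded variance forces quadratic losses to share their Hessian. General convex losses are less rigid. Each may be flat along its own direction, provided that at any fixed point this affects few of them. The next section quantifies what this freedom costs.

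## 4. Theoretical Results

All proofs are in the supplementary material.

**Assumption 1.** Each $f_\xi$ is convex and differentiable, and $f$ is $\mu$-strongly convex.

**Assumption 2.** For all $x\in\mathbb R^d$, $\ \mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We first bound the progress made with one sample.

**Theorem 2.** *Let $y$ be independent of $\xi$, and let $x$ result from applying $\operatorname{prox}_{\eta f_\xi}$ to $y$ a total of $K$ times. Then*

$$\|x-x^\star\|_{L^2}\le(1+\eta\mu)^{-K}\|y-x^\star\|_{L^2}+K\eta\sigma. \tag{3}$$

*For $K=1$ we also have*

$$\mathbb E\|x-x^\star\|^2\le(1+\eta\mu)^{-1}\,\mathbb E\|y-x^\star\|^2+\eta^2\sigma^2. \tag{4}$$

With $\eta\mu=r^{1/(K+1)}$, inequality (3) replaces $r$ by $(K+1)r^{1/(K+1)}$. Any fixed $K$ therefore reaches error $O(\sigma/\mu)$ in $O(\log\log r)$ samples. Letting $K$ depend on $r$ does much better.

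> **Algorithm 1: SPPA with sample reuse.** Input: $x_0$, $\mu$, and $r\ge\max\{1,\mu R/\sigma\}$. Set $t_0=\log^*r$.
>
> 1. For $t=1,\dots,t_0$, draw $\xi_t$. Obtain $x_t$ from $x_{t-1}$ by $\lceil\log_2(\lg^{(t-1)}r+4)\rceil$ proximal steps on $f_{\xi_t}$ with $\eta=1/\mu$.
> 2. For $t>t_0$, draw $\xi_t$. Obtain $x_t$ by one proximal step on $f_{\xi_t}$ with $\eta=2/(\mu(t-t_0))$.

**Theorem 3.** *For $t\le t_0$ and $m\ge0$, Algorithm 1 satisfies*

$$\|x_t-x^\star\|_{L^2}\le(\lg^{(t)}r+4)\frac\sigma\mu,\qquad \mathbb E\|x_{t_0+m}-x^\star\|^2\le\frac{25\sigma^2}{\mu^2(m+1)}.$$

The algorithm takes $m+O(\lg r)$ proximal steps in total. In finite dimension, one more sample replaces $r$ by a power of $d$.

**Lemma 4.** *With probability at least $5/6$, the loss $f_\xi$ has a minimizer, and all its minimizers lie within $21d^{3/2}\sigma/\mu$ of $x^\star$.*

We now turn to the lower bound.

**Definition 5.** Given $n$ sampled losses, let $\mathcal M$ be the smallest linear subspace such that $\nabla f_{\xi_t}(x)\in\mathcal M$ for all $t\le n$ and all $x\in x_0+\mathcal M$. A *span method* is any procedure whose output lies in $x_0+\mathcal M$.

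The set $x_0+\mathcal M$ is closed under proximal steps on any nonnegative combination of the sampled losses. Indeed, minimize the proximal objective over $x_0+\mathcal M$. Its gradient at the minimizer lies in both $\mathcal M$ and $\mathcal M^\perp$, so it vanishes.

Span methods therefore include:

- SGD with momentum, and SPPAM in (2), with arbitrary adaptive parameters;
- their minibatch, multi-epoch and variance-reduced versions on the $n$ samples;
- empirical risk minimization with a ridge penalty centered at $x_0$;
- the limit of the latter, namely the empirical minimizer closest to $x_0$.

**Theorem 6.** *Let $n,D\ge1$ be integers, and set*

$$T=\exp^{(n)}\!\big((3000n)^{4n}D^4\big).$$

*Suppose that $\mu R/\sigma\ge T$ and $d\ge2^T$. Then there is a finite sum satisfying Assumptions 1 and 2, with $\|x_0-x^\star\|\le R$ and with $1.1\mu$-Lipschitz gradient $\nabla f$, such that $n$ samples satisfy*

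$$\operatorname{dist}(x^\star,\,x_0+\mathcal M)\ge D\sigma/\mu$$

*with probability at least $0.9$.*

For fixed $n$, large $r$ and large enough $d$, the best worst-case error of a span method thus lies between $c_n(\lg^{(n)}r)^{1/4}$ and $\lg^{(n)}r+4$, in units of $\sigma/\mu$.

**Remark (why a tower appears).** The hard instance has coordinates indexed by sets $S$ of samples. Moving toward $x^\star$ leaves an error on such coordinates. A new sample $i$ can move this error from $S$ to $S\cup\{i\}$, where it is much smaller.

Moving all of the error at once would violate Assumption 2, so the objective releases it one block at a time. Each block leaves one unit of squared error at the next level. To keep the objective well conditioned, the blocks have geometrically separated sizes. Hence $J$ units of squared error at one level require exponentially many in $J$ at the previous level.

The span restriction can be traded for finite precision.

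**Theorem 7.** *Under the hypotheses of Theorem 6, let $\zeta=d^{-1/6}$. Consider any randomized algorithm that draws $n$ losses and makes at most $d^{1/6}$ adaptive queries. A query at $x$ returns one of the following:*

- *the value of a drawn loss, with error at most $\zeta\mu\|x-x_0\|^2$;*
- *the gradient of a drawn loss, with error at most $\zeta\mu\|x-x_0\|$;*
- *a proximal step on a nonnegative combination of drawn losses, with error at most $\zeta\|x-x_0\|$.*

*There are an instance as in Theorem 6 and admissible answers for which the output satisfies $\|\hat x-x^\star\|\ge D\sigma/\mu$ with probability greater than $1/3$.*

Since $d$ may be arbitrarily large, this covers any prescribed number of queries and any prescribed precision.

Let $n^\star(\epsilon)$ be the least number of samples with which some span method achieves $\|\hat x-x^\star\|\le\epsilon$ with probability at least $2/3$, on every instance with parameters $(\mu,\sigma,R,d)$.

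**Corollary 8.** *Let $\epsilon\le\sigma/\mu\le R/2$ and $\lambda=\log^*\min\{\mu R/\sigma,d\}$. For a universal constant $C$,*

$$\max\Big\{\lambda-\log^*\lambda-C,\ \frac{\sigma^2}{36\mu^2\epsilon^2}\Big\}\le n^\star(\epsilon)\le\lambda+\frac{150\sigma^2}{\mu^2\epsilon^2}+C.$$

## 5. Conclusion

Under strong convexity of the mean and bounded variance, exponential discounting of the initial condition is far from the best possible. Reusing each sample takes a logarithm of the error, and no choice of momentum, step sizes or further passes improves on one logarithm per sample.

Two questions remain. Our bounds on the $n$-sample error differ in the exponent of $\lg^{(n)}r$, which lies between $1/4$ and $1$. Also, our lower bounds cover span methods and finite-precision oracle algorithms. They do not cover estimators that leave the span by inspecting the losses globally or with infinite precision.

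# Supplementary Material

## A. Proofs for Section 3

### Proof of Proposition 1

Let $H=\mathbb EH_\xi$ and $b=\mathbb Eb_\xi$. The variance bound at $tx$, as $t\to\infty$, gives $(H_\xi-H)x=0$ almost surely for each $x$. Hence $H_\xi=H$ almost surely, and

$$x_1-x^\star=(I+\eta H)^{-1}\big(x_0-x^\star+\eta(b_\xi-b)\big).$$

The vector $b_\xi-b$ has mean zero and variance at most $\sigma^2$, which gives the claim. ∎

## B. Proofs for Section 4: Upper Bounds

### Proof of Theorem 2

We compare with the exact proximal step, a device also used by Davis and Drusvyatskiy (2019). Let $u_0=y$, $u_k=\operatorname{prox}_{\eta f}(u_{k-1})$, and $\nu_k=\nabla f_\xi(u_k)-\nabla f(u_k)$. The $u_k$ are independent of $\xi$, so $\|\nu_k\|_{L^2}\le\sigma$.

The optimality condition for $u_k$ can be written as $u_k=\operatorname{prox}_{\eta f_\xi}(u_{k-1}+\eta\nu_k)$. Nonexpansiveness then gives $\|x-u_K\|\le\eta\sum_{k=1}^K\|\nu_k\|$. Since $\|u_K-x^\star\|\le(1+\eta\mu)^{-K}\|y-x^\star\|$, inequality (3) follows.

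For (4), condition on $y$. The function $F=f_\xi+\frac1{2\eta}\|\cdot-y\|^2$ is $1/\eta$-strongly convex, is minimized at $x$, and has $\nabla F(u_1)=\nu_1$. Thus

$$F(x^\star)-\tfrac1{2\eta}\|x-x^\star\|^2\ge F(x)\ge F(u_1)-\tfrac\eta2\|\nu_1\|^2 .$$

Taking expectations and using the strong convexity of $f$,

$$\mathbb E\|x-x^\star\|^2\le\|y-x^\star\|^2-\big(\eta\mu\|u_1-x^\star\|^2+\|u_1-y\|^2\big)+\eta^2\sigma^2 .$$

The term in parentheses is at least $\frac{\eta\mu}{1+\eta\mu}\|y-x^\star\|^2$. ∎

### Proof of Theorem 3

Measure lengths in units of $\sigma/\mu$. Let $z=\lg^{(t-1)}r\ge1$, and suppose that $\|x_{t-1}-x^\star\|_{L^2}\le z+4$. By (3),

$$\|x_t-x^\star\|_{L^2}\le2+\log_2(z+4)\le\lg z+4,$$

because $z+4\le4\max\{z,2\}$. This proves the first claim, and gives $\mathbb E\|x_{t_0}-x^\star\|^2\le25$.

Suppose that the mean squared error at time $t_0+k-1$ is at most $25/k$. By (4), at time $t_0+k$ it is at most $\frac{25}{k+2}+\frac4{k^2}$. This is at most $\frac{25}{k+1}$, since $4(k+1)(k+2)\le25k^2$. ∎

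### Proof of Lemma 4

Let $\nu=\sigma\sqrt{12d}$ and $\rho=2\sqrt d\,\nu$. For each $v\in\{\pm e_1,\dots,\pm e_d\}$, let $y_v$ solve $\nabla f(y_v)=\rho v$. Then $\|y_v-x^\star\|\le\rho/\mu$. By Chebyshev's inequality, with probability at least $5/6$ we have $\|\nabla f_\xi(y_v)-\rho v\|\le\nu$ for all $v$.

Given $x$, choose $v$ with $\langle v,x-x^\star\rangle\ge\|x-x^\star\|/\sqrt d$. On the above event,

$$f_\xi(x)-f_\xi(y_v)\ge\langle\nabla f_\xi(y_v),x-y_v\rangle\ge\nu\|x-x^\star\|-(\rho+\nu)\rho/\mu .$$

The right side is positive outside the ball of radius $6d\nu/\mu\le21d^{3/2}\sigma/\mu$ around $x^\star$. This ball contains every $y_v$, so $f_\xi$ attains its minimum there and nowhere else. ∎

## C. Proofs for Section 4: Lower Bounds

We take $x_0=0$ and fix $\mu$ and $\sigma$ by rescaling at the end. We first define a target $a$ and, for every set $I$ of at most $n$ sample indices, a subspace $M_I$ far from $a$. We then build the conjugate of the objective. The losses are obtained by closing this conjugate under the projections onto the $M_I$.

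### Scales and subspaces

Set

$$A=(7n)^n,\qquad \Lambda=16A^2,\qquad \sigma_0^2=2^n\Lambda,\qquad s=20n,\qquad J_{n-1}=2^n\sigma_0^2(s+2)^2D^2 .$$

For $\ell=n-1,\dots,0$, define

$$Q_\ell=(4\Lambda J_\ell)^2,\qquad J_{\ell-1}=\sum_{k=1}^{J_\ell}Q_\ell^{2k}.$$

The elements $j\in[J_0]$ are called *columns*. At each level $\ell\in\{0,\dots,n-1\}$ we partition the columns into $J_\ell$ numbered *blocks*. The blocks of level $0$ are the single columns. For $\ell\ge1$, block $k$ of level $\ell$ is a union of $Q_\ell^{2k}$ blocks of level $\ell-1$.

If column $j$ lies in block $k$ of level $\ell$, put $\theta_\ell^j=Q_\ell^{-k}$. Define $\delta_0^j>\dots>\delta_n^j$ by

$$\delta_1^j=1,\qquad \delta_{\ell+1}^j=\theta_\ell^j\delta_\ell^j\quad(0\le\ell<n).$$

By induction on $\ell$, the sums over the columns of block $k$ of level $\ell$ satisfy

$$\sum_j(\delta_{\ell+1}^j)^2=1,\qquad \sum_j(\delta_\ell^j)^2=Q_\ell^{2k}. \tag{5}$$

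Let $N=648\,sA^4J_{-1}^3$ and $\mathcal S=\{S\subseteq[N]:|S|\le n\}$. We work in $V=\mathbb R^{[J_0]\times\mathcal S}$, with basis $e_S^j$. For $p\in V$ write $p_S=(p_S^j)_j$. Abbreviate $\delta_S^j=\delta_{|S|}^j$ and $\theta_S^j=\theta_{|S|}^j$.

The target is $a=-\sum_j\delta_0^je_\emptyset^j$, so $\|a\|^2=J_{-1}$. For $I\in\mathcal S$, let

$$M_I=\Big\{p:\ p_S=0\text{ unless }S\subseteq I,\ \text{ and }\ \sum_Sp_S^j/\delta_S^j=0\text{ for every }j\Big\}.$$

Let $\Pi_I$ be the orthogonal projection onto $M_I$. It acts separately on each column. By (5),

$$\operatorname{dist}(a,M_I)^2=\sum_j\Big(\sum_{S\subseteq I}(\delta_S^j)^{-2}\Big)^{-1}\ge2^{-n}\sum_j(\delta_n^j)^2=2^{-n}J_{n-1}. \tag{6}$$

Consider a product $\Pi=\Pi_{I_m}\cdots\Pi_{I_1}$ with $m\ge1$, and let $I_\cap=\bigcap_tI_t$. Call $S$ *kept* if $S\subseteq I_\cap$, and *deleted* otherwise. Let $p_{\rm del}$ be the part of $p$ on deleted sets, and put

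$$\mathcal L(p)=\|p\|^2-\|\Pi p\|^2 .$$

The next inequality is of the kind used by Sakai (1995) for products of projections. Its constant depends on neither $m$ nor $N$.

**Lemma 9.** *For every $p\in V$, both $\|\Pi p-p\|$ and $\|p_{\rm del}\|$ are at most $A\sqrt{\mathcal L(p)}$.*

*Proof.* It suffices to treat one column. Let $p^{(0)}=p$ and $p^{(t)}=\Pi_{I_t}p^{(t-1)}$. Then $\mathcal L=\sum_t\|p^{(t)}-p^{(t-1)}\|^2$, so each step has length at most $\sqrt{\mathcal L}$.

Let $A_0=0$ and $A_k=6n(A_{k-1}+1)$. We show by induction on $k$ that $|I_\cap|\ge n-k$ implies

$$\|p^{(t)}-p^{(t')}\|\le A_k\sqrt{\mathcal L}\qquad\text{for all }t,t'\ge1 .$$

For $k=0$ all the $I_t$ are equal, and the claim is clear.

Let $k\ge1$. Fix $t\ge1$ and $c\in I_t\setminus I_\cap$. Take the maximal interval of times around $t$ whose sets all contain $c$. The induction hypothesis applies on this interval. Since $c\notin I_\cap$, some time in $[1,m]$ adjacent to the interval has a set that omits $c$. At that time the iterate vanishes on all $S\ni c$.

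Hence the part of $p^{(t)}$ on the sets $S\ni c$ has norm at most $(A_{k-1}+1)\sqrt{\mathcal L}$. Summing over $c$,

$$\|p^{(t)}_{\rm del}\|\le b\sqrt{\mathcal L},\qquad b=n(A_{k-1}+1).$$

Write $p^{(t)}=u+\alpha_tz+p^{(t)}_{\rm del}$, where $u\in M_{I_\cap}$ and $z$ is the unit normal of $M_{I_\cap}$ within the kept coordinates. The vector $u$ does not depend on $t$, because $M_{I_\cap}\subseteq M_{I_t}$. Comparing norms gives $|\alpha_t^2-\alpha_{t'}^2|\le(1+b^2)\mathcal L$.

If $\alpha_t\alpha_{t'}\ge0$, then $|\alpha_t-\alpha_{t'}|\le\sqrt{(1+b^2)\mathcal L}$. Otherwise the sign changes between $t$ and $t'$, so some $\alpha_{t''}$ has modulus at most $\sqrt{\mathcal L}$. In that case $|\alpha_t|$ and $|\alpha_{t'}|$ are both at most $\sqrt{(2+b^2)\mathcal L}$.

In either case $|\alpha_t-\alpha_{t'}|\le4b\sqrt{\mathcal L}$, and so $\|p^{(t)}-p^{(t')}\|\le6b\sqrt{\mathcal L}$. This completes the induction. Take $k=n$, add the first step, and use $b+1\le A_n+1\le(7n)^n$. ∎

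### The conjugate of the objective

Let $|S|=\ell<n$ and $k\in[J_\ell]$. Let $p_{S,>k}$ be the part of $p_S$ on the level-$\ell$ blocks with index greater than $k$. Define the *gate*

$$\gamma_{S,k}(p)=\chi\big(p_{S,>k}/Q_\ell^{k+1/2}\big),\qquad \chi(u)=\frac{\|u\|^2}{1+\|u\|^2}.$$

We have $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le2$. Let $b_{S,k}=\sum_j\delta_S^je_S^j$, summed over block $k$ of level $\ell$. By (5), $\|b_{S,k}\|=Q_\ell^k$. Put

$$B(p)=2\Lambda\sum_{|S|<n}\sum_k\gamma_{S,k}(p)\,b_{S,k},\qquad \mathcal C=\Big\{w\ge0:\ \sum_Sw_S^j/\delta_S^j\le1\text{ for every }j\Big\},$$

and

$$\varphi(p)=\langle a,p\rangle+\max_{w\in\mathcal C}\Big\{\langle w,p+B(p)\rangle-\frac\Lambda2\|w\|^2\Big\},\qquad G(p)=\tfrac12\|p\|^2+\varphi(p).$$

With $y=p+B(p)$, the maximizer $w=w(p)$ is the projection of $y/\Lambda$ onto $\mathcal C$. Explicitly,

$$w_S^j=\big(y_S^j-\tau^j/\delta_S^j\big)_+/\Lambda, \tag{7}$$

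where $\tau^j\ge0$, and $\tau^j=0$ unless $\sum_Sw_S^j/\delta_S^j=1$.

**Lemma 10.** *The component $B_S(p)$ depends only on $p_S$, is $\frac12$-Lipschitz, and vanishes at $p_S=0$. The gradient*

$$\nabla\varphi(p)=a+w+B'(p)^\top w$$

*is $4/\Lambda$-Lipschitz, has norm at most $3\|a\|$, and equals $a$ at $p=0$.*

*Proof.* The Lipschitz constant of $B_S$ is at most $\sum_k2\Lambda Q_\ell^k/Q_\ell^{k+1/2}=2\Lambda J_\ell/\sqrt{Q_\ell}=\frac12$. Hence $w(p)$ is $\frac3{2\Lambda}$-Lipschitz. The gradient formula follows from the chain rule.

For fixed $w\in\mathcal C$ we have $0\le\langle w,b_{S,k}\rangle\le Q_\ell^{2k}$. The Hessian of $\langle w,B(\cdot)\rangle$ is block diagonal in $S$, and each block has norm at most $4\Lambda J_\ell/Q_\ell\le1/\Lambda$. Thus $\nabla\varphi$ has Lipschitz constant at most $(9/4+1)/\Lambda$.

Finally, $\|w\|\le\|a\|$ on $\mathcal C$, and $w(0)=0$. ∎

In particular, $G$ is convex with a $2$-Lipschitz gradient. The next lemma is the main estimate.

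**Lemma 11.** *Suppose that $i\in I_t$ for all $t$, and that $p_S=0$ whenever $i\in S$. Then*

$$\varphi(\Pi p)-\varphi(p)\le\tfrac14\mathcal L(p)+\sigma_0^2 .$$

*Proof.* Let $\Delta=\Pi p-p$, $w=w(p)$, $v=B'(p)^\top w$, and $X=A\sqrt{\mathcal L(p)}$. By Lemma 9, $\|\Delta\|\le X$ and $\|p_{\rm del}\|\le X$. By (7) and Lemma 10,

$$\|w_S\|\le\tfrac3{2\Lambda}\|p_S\|,\qquad\|v_S\|\le\tfrac12\|w_S\|. \tag{8}$$

So $w_S=v_S=0$ when $i\in S$. Let $\mathcal K$ be the family of kept sets that omit $i$. It has at most $2^{n-1}$ members, all of size less than $n$. By Lemma 10,

$$\varphi(\Pi p)-\varphi(p)\le\langle v,\Delta\rangle+\langle a+w,\Delta\rangle+2X^2/\Lambda. \tag{9}$$

*Step 1: the term $\langle v,\Delta\rangle$.* By (8), the deleted sets contribute at most $3X^2/(4\Lambda)$.

Let $S\in\mathcal K$ have size $\ell$. The vector $\delta_\ell^je_S^j-\delta_{\ell+1}^je_{S\cup\{i\}}^j$ lies in $M_{I_\cap}$, which is orthogonal to $\Delta$. Hence $\Delta_S^j=\theta_\ell^j\Delta_{S\cup\{i\}}^j$.

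We have $v_S=2\Lambda\sum_k\langle w,b_{S,k}\rangle\nabla\gamma_{S,k}$. The vector $\nabla\gamma_{S,k}$ has norm at most $Q_\ell^{-k-1/2}$, and is supported on columns with $\theta_\ell^j\le Q_\ell^{-k-1}$. Therefore

$$\langle v_S,\Delta_S\rangle\le2\Lambda J_\ell Q_\ell^{-3/2}X\le X/\Lambda .$$

Summing,

$$\langle v,\Delta\rangle\le\frac{3X^2}{4\Lambda}+\frac{2^{n-1}X}\Lambda. \tag{10}$$

*Step 2: moving the projections to $a+w$.* We have $\langle a+w,\Delta\rangle=\langle\Pi^\top(a+w)-(a+w),p\rangle$. Fix a column and drop the index $j$.

Represent a vector as $a+\sum_Sc_S\delta_Se_S$, and call $c_S$ the mass on $S$. The projection $\Pi_I$ sets $c_S=0$ for $S\not\subseteq I$. It then adds the missing mass $1-\sum_{S\subseteq I}c_S$ to the sets $S\subseteq I$, in proportion to $\delta_S^{-2}$.

The initial masses $w_S/\delta_S$ are nonnegative with sum at most $1$. So every addition is nonnegative, and the total mass is $1$ after each projection. After $\Pi^\top$ is applied, the mass on $S$ is

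$$\mathbf 1\{S\text{ kept}\}\,w_S/\delta_S+c_S',$$

where $c'_S\ge0$ is the added mass that remains on $S$. Moreover,

$$\sum_Sc'_S=\omega:=1-\sum_{S\text{ kept}}w_S/\delta_S\in[0,1].$$

Let $i\notin S$. Every $I_t$ contains $i$, so $S\subseteq I_t$ if and only if $S\cup\{i\}\subseteq I_t$. Hence $c'_S=\theta_S^2c'_{S\cup\{i\}}$ if $|S|<n$, and $c'_S=0$ if $|S|=n$. The contribution of the column is therefore at most

$$-\sum_{S\text{ deleted}}w_Sp_S+\omega\max_{i\notin S,\ |S|<n}\theta_S^2\delta_S(p_S)_+ . \tag{11}$$

We bound the maximum separately over deleted sets and over $\mathcal K$.

*Step 3: deleted sets in the maximum.* Note that $\theta_\ell^2\delta_\ell=\theta_\ell\delta_{\ell+1}$. By (5),

$$\sum_{\ell<n}\sum_j(\theta_\ell^j\delta_{\ell+1}^j)^2=\sum_{\ell<n}\sum_kQ_\ell^{-2k}\le\Lambda^{-2}.$$

By Cauchy–Schwarz, the maxima over deleted sets sum over the columns to at most $X/\Lambda$.

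*Step 4: kept sets in the maximum.* Fix $S\in\mathcal K$ and a column. Let $\gamma$ be the gate of $S$ for the block that contains this column. By (7) and $w_S\le\delta_S$, we have $\delta_Sy_S\le\tau+\Lambda\delta_S^2$. Since $y_S=p_S+2\Lambda\gamma\delta_S$,

$$\delta_S(p_S)_+\le\tau+\mathbf 1\{\gamma<\tfrac12\}\min\{\delta_S|p_S|,\Lambda\delta_S^2\}. \tag{12}$$

Consider the first term. If $\tau>0$, then $\omega=\sum_{S'\text{ deleted}}w_{S'}/\delta_{S'}$. So (7) gives, in all cases,

$$\omega\tau\le\sum_{S'\text{ deleted}}w_{S'}y_{S'}.$$

Add this to the first term of (11) and sum over the columns. The result is $\langle w_{\rm del},B(p)_{\rm del}\rangle$, which is at most $3X^2/(4\Lambda)$ by (8).

Now multiply the last term of (12) by $\theta_S^2$ and sum over the columns. Let $\ell=|S|$, and let $k_0$ be the smallest $k$ with $\gamma_{S,k}(p)<\frac12$. It exists because $\gamma_{S,J_\ell}=0$.

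- Blocks $k<k_0$ contribute nothing.
- Block $k_0$ contributes at most $\Lambda\sum_j(\delta_{\ell+1}^j)^2=\Lambda$.
- We have $\|p_{S,>k_0}\|<Q_\ell^{k_0+1/2}$. By (5) and Cauchy–Schwarz, the blocks $k>k_0$ contribute at most $\sum_{k>k_0}Q_\ell^{-2k}Q_\ell^kQ_\ell^{k_0+1/2}\le1$.

Combining Steps 2–4,

$$\langle a+w,\Delta\rangle\le\frac{3X^2}{4\Lambda}+\frac X\Lambda+2^{n-1}(\Lambda+1). \tag{13}$$

Insert (10) and (13) into (9), and use $(2^{n-1}+1)X\le(X^2+4^n)/2$. This gives

$$\varphi(\Pi p)-\varphi(p)\le\frac{4X^2}\Lambda+\frac{4^n}{2\Lambda}+2^{n-1}(\Lambda+1)\le\tfrac14\mathcal L(p)+2^n\Lambda .\qquad∎$$

### Closing under projections

For $i\in[N]$, define

$$G_i(p)=\sup_\Pi G(\Pi p).$$

The supremum runs over the identity and all finite products of projections $\Pi_I$ with $i\in I\in\mathcal S$. The function $G_i$ is finite and convex, and

$$G_i\ge G,\qquad G_i(\Pi_Ip)\le G_i(p)\quad\text{whenever }i\in I. \tag{14}$$

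**Lemma 12.** *For every $p\in V$, $\ \frac1N\sum_{i=1}^N\big(G_i(p)-G(p)\big)\le2\sigma_0^2$.*

*Proof.* For any nonempty product $\Pi$, Lemmas 9 and 10 give

$$G(\Pi p)-G(p)=\varphi(\Pi p)-\varphi(p)-\tfrac12\mathcal L(p)\le3A\|a\|\sqrt{\mathcal L(p)}-\tfrac12\mathcal L(p). \tag{15}$$

The right side is always at most $\frac92A^2\|a\|^2$. It is nonpositive if $\sqrt{\mathcal L(p)}\ge6A\|a\|$.

Let $\epsilon_0=1/(6\|a\|)$. Call $i$ *heavy* if the part of $p$ on the sets containing $i$ has norm greater than $\epsilon_0$.

Suppose that $i$ is not heavy, and let $p'$ be $p$ with that part removed. The quadratic form $\mathcal L$ lies between $0$ and $\|\cdot\|^2$, so $\mathcal L(p')\le2\mathcal L(p)+2\epsilon_0^2$. For a product in the definition of $G_i$, Lemma 11 applies to $p'$. Together with $\|\nabla\varphi\|\le3\|a\|$, it gives

$$G(\Pi p)-G(p)\le\tfrac14\mathcal L(p')+\sigma_0^2+6\|a\|\epsilon_0-\tfrac12\mathcal L(p)\le\sigma_0^2+2 .$$

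Let $h$ be the number of heavy indices, and let $h_0=n+n(36A\|a\|^2)^2$. At least $h-n$ heavy indices lie outside $I_1$, and each $S$ contains at most $n$ indices. Hence every nonempty product satisfies $\mathcal L(p)\ge(h-n)\epsilon_0^2/n$.

If $h\ge h_0$, then (15) gives $G_i(p)=G(p)$ for all $i$. Otherwise the average is at most $\sigma_0^2+2+\frac92A^2\|a\|^2h_0/N$. By the choice of $N$, this is at most $\sigma_0^2+3\le2\sigma_0^2$. ∎

### Proof of Theorem 6

*The losses.* Using convex conjugates, define

$$f=\big(G+\tfrac s2\|\cdot\|^2\big)^*,\qquad f_i=\big(G_i+\tfrac s2\|\cdot\|^2\big)^*\quad(i\in[N]).$$

These functions are convex with $1/s$-Lipschitz gradients. The function $f$ is strongly convex with modulus $\mu_0=1/(s+2)$, so its condition number is at most $1+2/s\le1.1$. Since $\nabla G(0)=a$, its minimizer is $a$.

The vector $p=\nabla f(x)$ minimizes $G(q)+\frac s2\|q\|^2-\langle x,q\rangle$ over $q$. The vector $p_i=\nabla f_i(x)$ minimizes the same expression with $G_i$ in place of $G$. Adding the two strong convexity inequalities,

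$$s\|p_i-p\|^2\le(G_i-G)(p)-(G_i-G)(p_i)\le(G_i-G)(p).$$

By Lemma 12, for every $x$,

$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2\le\frac{2\sigma_0^2}s. \tag{16}$$

*Making the mean exact.* Let $\bar f=\frac1N\sum_{i=1}^Nf_i$ and $\rho=2/(s+2)$. Define

$$f_0=\big(f-(1-\rho)\bar f\big)/\rho .$$

The gradient of $(1-\rho)\bar f$ is $\mu_0$-Lipschitz and $f$ is $\mu_0$-strongly convex, so $f_0$ is convex.

Our finite sum consists of $f_1,\dots,f_N$ and $2N/s$ copies of $f_0$. The copies form a fraction $\rho$ of the terms, so the mean is $f$. We have $\nabla f_0-\nabla f=\frac{1-\rho}\rho(\nabla f-\nabla\bar f)$. By (16) and Jensen's inequality, the gradient variance is at most

$$\Big((1-\rho)+\frac{(1-\rho)^2}\rho\Big)\frac{2\sigma_0^2}s=\sigma_0^2 .$$

*Invariance.* With probability at least $1-n\rho\ge0.9$, no copy of $f_0$ is drawn. On this event, let $I\in\mathcal S$ be the set of sampled indices. Take $i\in I$ and $x\in M_I$.

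By (14), replacing $q$ by $\Pi_Iq$ does not increase $G_i(q)+\frac s2\|q\|^2-\langle x,q\rangle$. The minimizer is unique, so $\nabla f_i(x)\in M_I$. Thus $\mathcal M\subseteq M_I$, and (6) gives

$$\operatorname{dist}(a,\mathcal M)\ge D\sigma_0(s+2)=D\sigma_0/\mu_0 .$$

*Radius and dimension.* Since $J_\ell\ge4\Lambda$, we have $J_{\ell-1}\le J_\ell^{10J_\ell}$. Hence $20J_{\ell-1}^2\le2^{20J_\ell^2}$. Also

$$J_{n-1}=(14n)^{2n}(80n+8)^2D^2\le(1232n)^{2n}D^2,$$

so $20J_{n-1}^2\le(3000n)^{4n}D^4$. After $n$ steps we obtain $20\|a\|^4=20J_{-1}^2\le T$. In particular, $\mu_0\|a\|/\sigma_0\le T$.

From $\|a\|^2\ge J_{n-1}$ we get $N+1\le\|a\|^{12}$. Therefore

$$d_0:=\dim V\le J_0(N+1)^n\le T^{4n},\qquad (100d_0)^2\le2^T\le d. \tag{17}$$

Extend every loss to $\mathbb R^d$ by adding $\frac{\mu_0}2\|x_\perp\|^2$ on the remaining coordinates. Finally, rescale the argument and the values so that $(\mu_0,\sigma_0)$ becomes $(\mu,\sigma)$. This preserves the condition number and all lengths measured in units of $\sigma/\mu$. ∎

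### Proof of Theorem 7

We work before rescaling. Let $U:V\to\mathbb R^d$ be a uniformly random isometric embedding, independent of the samples. Use the losses

$$f_i^U(x)=f_i(U^\top x)+\tfrac{\mu_0}2\big(\|x\|^2-\|U^\top x\|^2\big).$$

Condition on a sample that contains no copy of $f_0$, and let $I$ be its index set. Define $\tilde f_i$ by the same formula with $\Pi_IU^\top$ in place of $U^\top$. These surrogates depend on $U$ only through $U\Pi_I$.

Let $W=\{x:U^\top x\in M_I\}$. For $i\in I$, the invariance of $M_I$ shows that $f_i^U$ and $\tilde f_i$ have equal values and gradients on $W$, and that these gradients lie in $W$. Hence the proximal maps of their nonnegative combinations also agree on $W$.

All these functions are convex with $1.1\mu_0$-Lipschitz gradients, and proximal maps are nonexpansive. So the surrogate answer at $x$ is admissible whenever $\operatorname{dist}(x,W)\le\zeta\|x\|/3$. Let the oracle give the surrogate answer in that case, and the exact answer otherwise.

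Now condition also on $U\Pi_I$ and on the algorithm's randomness, and run the algorithm on the surrogates. Its queries and its output $\hat x$ are then fixed. The space $W^\perp=U(M_I^\perp)$ is uniformly distributed, with dimension at most $d_0$, inside a space of dimension at least $d-d_0$. Each query therefore satisfies

$$\mathbb E\operatorname{dist}(x,W)^2\le\frac{d_0\|x\|^2}{d-d_0}.$$

By Markov's inequality, a union bound and (17), the true run differs from the surrogate run with probability at most $9d_0\sqrt d/(d-d_0)\le0.1$.

The vector $u=U(a-\Pi_Ia)$ has a symmetric conditional law. So with probability at least $1/2$ we have $\langle\hat x-U\Pi_Ia,u\rangle\le0$. In that case,

$$\|\hat x-Ua\|\ge\|u\|\ge D\sigma_0/\mu_0 .$$

Overall, the error is this large with probability at least $0.9\,(0.5-0.1)>1/3$. The same bound holds for some fixed $U$. ∎

### Proof of Corollary 8

For the upper bound, take $m=\lceil150\sigma^2/(\mu\epsilon)^2\rceil$ in Theorem 3. By Markov's inequality, $\log^*r+m$ samples suffice, with failure probability at most $1/6$.

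Alternatively, first move to the minimizer of one sampled loss that is closest to $x_0$, if one exists. Then run Algorithm 1 with $r=21d^{3/2}$. By Lemma 4, the total failure probability is at most $1/3$. This uses $\log^*d+m+O(1)$ samples. Both procedures are span methods.

For the first lower bound, apply Theorem 6 with $D=2$. We have $\log^*(2^T)\le n+\log^*n+O(1)$. Hence its hypotheses hold whenever $1\le n\le\lambda-\log^*\lambda-C$, and such an $n$ does not suffice.

The second lower bound is the classical two-point argument. Let $f_\xi(x)=\frac\mu2\|x-\xi\|^2$ with $\xi=x_0+(\pm2\epsilon+Z\sigma/\mu)e_1$, where $Z$ is standard normal. By Pinsker's inequality, the two laws of $n$ samples are within total variation distance $2\sqrt n\,\mu\epsilon/\sigma$. Success with probability $2/3$ under both laws requires this distance to be at least $1/3$. Hence $n\ge\sigma^2/(36\mu^2\epsilon^2)$. ∎
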